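# Label Noise Cleaning from Cross-Validation Errors Alone: Matching Exponents for the Number of Subsets under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many label noise cleaning methods use a classifier only through its error on subsets of the data. This paper determines how many cross-validation errors are needed when nothing is known about the classifier except its accuracy. We consider $N$ independent observations, Bernoulli random subsets of mean size $m\le N/2$, and a fixed number of folds. The correct label is assumed to be more likely than each wrong label by a fixed factor. The classifier is assumed to have expected excess error at most $\varepsilon$, at the given noise level and at lower ones.

We show that, for $\delta\ge C(\varepsilon+1/m)$, a stepwise procedure with exponential weights judges all but a fraction $\delta$ of the labels correctly, with probability $0.9$, from $N^{O(1)}\exp\{O(m\varepsilon^2/\delta)\}$ subsets. We further prove that, for $\delta$ below a constant, $\exp\{\Omega(m\varepsilon^2/\delta)\}$ subsets are necessary in the worst case. This lower bound holds for every adaptive procedure that sees the data and the cross-validation errors, but not the folds or the predictions. When $m$ is proportional to $N$, consistent cleaning from polynomially many subsets can therefore be guaranteed if and only if $\varepsilon=o(\sqrt{\log N/N})$. The plain average of cross-validation errors, in contrast, can be almost uninformative for a consistent histogram classifier.

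## 1 Introduction

A supervised classifier learns from labeled observations, and some of the labels are usually wrong. Label noise cleaning tries to find these observations before the final model is fitted (Frénay and Verleysen, 2014). A cleaning method is most useful when it can be built on any classifier that suits the data. Its justification should then depend on how accurate the classifier is, and not on how it works.

Classifier-based cleaning methods fall into two groups. Methods in the first group compare each label with held-out predictions (Brodley and Friedl, 1999; Kwon and Zou, 2023). Their guarantees follow directly from the accuracy of those predictions. Methods in the second group record one performance figure for each of many subsets, and attribute it to individual observations. Data Shapley (Ghorbani and Zou, 2019) and Data Banzhaf (Wang and Jia, 2023) are of this kind, and finding wrong labels is one of their standard uses (see also Zhang et al., 2026). Here accuracy has no direct implication, and Wang et al. (2024) show that for unrestricted performance functions Shapley values may select data no better than chance.

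Liu, Jin and Han (2026) proposed a method in the second group. It scores an observation by the average cross-validation error of the Bernoulli random subsets that contain it, and removes observations in steps. They observe that the corresponding average of the true noise levels separates clean from noisy observations. They then pass to cross-validation errors through an approximate linear model, intended for arbitrary classifiers. The difficulty lies in this passage. An observation changes the error as a test point, by an amount of order $1/m$. It also changes the error as a training point, and consistency of the classifier does not make the second effect smaller than the first.

This paper asks whether cross-validation errors identify the noisy observations for every accurate classifier, and how many subsets this takes. Under bounded noise, let the classifier have expected excess error at most $\varepsilon$ at the given and at lower noise levels. Let $M^*$ be the worst-case number of subsets needed to misjudge at most a fraction $\delta$ of the labels. We prove that
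$$
c\,\frac{m\varepsilon^2}{\delta}-C\;\le\;\log(M^*+1)\;\le\;C\,\frac{m\varepsilon^2}{\delta}+C\log N,
\qquad C\Big(\varepsilon+\frac1m\Big)\le\delta\le c .
$$
The lower bound concerns procedures that see neither the folds nor the predictions, so it does not apply to the first group of methods.

The upper bound rests on a one-sided property shared by all classifiers: the number of held-out mistakes is exponentially unlikely to fall far below the number of noisy labels. We weight each subset exponentially in its number of mistakes. The one-sided property makes the weighted law close to a Bernoulli sampling law in which exactly the noisy observations have a reduced inclusion rate. A stepwise procedure then samples from this law at the stated cost. No stability, smoothness or linearity is assumed. For the lower bound, we construct an accurate classifier whose cross-validation error is exactly uninformative about part of the noise, outside an exponentially rare event.

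Several ingredients have appeared elsewhere. Recovering a binary vector from approximate subset sums is the reconstruction problem of Dinur and Nissim (2003). Its trade-off between accuracy and number of queries, surveyed by Dwork et al. (2017), has the same form as ours. Beyond the square-root scale, that trade-off relies on every answer being accurate, which a bound on expected error does not provide. Gibbs laws on subsets were used for data valuation by Bian et al. (2022), and repeated refitting of a product sampling law is the idea of the cross-entropy method (Rubinstein, 1999). The one-sided property is a cross-validated form of the central condition of van Erven et al. (2015). The lower bound uses the rank argument of conformal prediction (Vovk et al., 2005).

Section 2 sets up the problem and shows that exponentially weighted inclusion probabilities separate clean from noisy observations. Section 3 gives the stepwise algorithm and the two bounds on the number of subsets. Section 4 examines the plain average, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

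## 2 Problem setup and theoretical basis for separation

### 2.1 Dataset with label noise, cross-validation error, and assumptions

**Definition 2.1 (Clean and noisy observations).** Let $P$ be a distribution on $\mathbb R^p\times[K]$, $K\ge2$, and let $f(x)$ be a label maximizing $P(y\mid x)$. Let $D=\{z_i=(x_i,y_i)\}_{i=1}^N$ be an independent sample from $P$, and put
$$
\sigma_i=\mathbb I\{y_i\ne f(x_i)\},\qquad D_2=\{i:\sigma_i=1\}.
$$
Observations in $D_2$ are *noisy*, and the others are *clean*. Write $P=\pi_1P_1+\pi_2P_2$, where $P_1$ and $P_2$ are the laws of a clean and of a noisy observation. The *cleaning error* of an estimate $\hat D_2\subset[N]$ is $|\hat D_2\triangle D_2|/N$.

If the correct label is a function of the features and remains the most likely label after corruption, then $D_2$ is exactly the set of mislabeled observations. The noise may depend on both the class and the features. If the classes overlap, $D_2$ is the set of observations that disagree with the Bayes classifier.

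**Definition 2.2 (Cross-validation evaluation).** Fix $k\ge2$ and a possibly randomized classifier $h$. An *evaluation* of $B\subset[N]$ splits $B$ uniformly at random into $k$ folds whose sizes differ by at most one. For each fold, $h$ is trained on the other folds and applied separately to each held-out feature vector. The evaluation returns the total number $W(B)$ of mistakes. Every evaluation uses fresh randomness. We write
$$
e_{\rm cv}(B)=\frac{W(B)}{|B|},\qquad \Delta(B)=W(B)-|B\cap D_2|,
$$
with $0/0=0$.

Thus $\Delta(B)$ counts the mistakes made in excess of those of $f$.

**Definition 2.3 (Bernoulli sampling with two rates).** Fix $0<q\le1/2$ and let $m=qN$. For $\beta\ge0$ put
$$
q_\beta=\frac{qe^{-\beta}}{1-q+qe^{-\beta}} .
$$
For $A\subset[N]$, let $\mathrm{BS}_\beta(A)$ be the law of the subset that includes the indices independently, with probability $q_\beta$ in $A$ and $q$ outside $A$.

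The law $\mathrm{BS}_0$ is ordinary Bernoulli random sampling. The density of $\mathrm{BS}_\beta(A)$ with respect to $\mathrm{BS}_0$ is proportional to $e^{-\beta|B\cap A|}$.

If $B\sim\mathrm{BS}_\beta(D_2)$, the pairs $(z_i,\mathbb I\{i\in B\})$ are independent and identically distributed. Given the index set $B$, its observations are therefore an independent sample from
$$
P^\beta=\frac{q\pi_1P_1+q_\beta\pi_2P_2}{\bar q},\qquad \bar q=q\pi_1+q_\beta\pi_2. \tag{2.1}
$$
This is the same mixture with a lower noise level, and $f$ is still its Bayes classifier. Define
$$
\varepsilon(\beta)=\frac1m\,\mathbb E\,\Delta(B),\qquad B\sim\mathrm{BS}_\beta(D_2),
$$
where the expectation is over the data, the subset and the evaluation.

**Assumption 2.1 (Accuracy).** $\varepsilon(\beta)\le\varepsilon$ for all $0\le\beta\le1$.

Up to the factor $\bar q/q\le1$, the number $\varepsilon(\beta)$ is the expected excess risk of $h$ under $P^\beta$, averaged over the training sizes that occur. It is the only property of the classifier that we use.

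To describe the noise, define the nondecreasing function
$$
G(\lambda)=P\Big\{x:\ \max_{y\ne f(x)}P(y\mid x)>e^{-\lambda}P(f(x)\mid x)\Big\}.
$$

**Assumption 2.2 (Bounded noise).** $G(\lambda_0)=0$ for a constant $\lambda_0>0$.

For two classes, this is the condition of Massart and Nédélec (2006) that flip probabilities stay away from $1/2$. Each result below says which of the two assumptions it needs.

### 2.2 A one-sided relation between cross-validation error and label noise level

The cross-validation error may exceed the label noise level in an arbitrary way. Lemma 2.1 shows that deviations in the other direction are controlled for every classifier.

**Lemma 2.1.** Let $0<\beta\le1/(4k)$ and $B\sim\mathrm{BS}_\beta(D_2)$. For every $P$ and every $h$,
$$
\mathbb E\,e^{-4\beta\Delta(B)}\le\exp\{16km\beta^2G(4k\beta)\}.
$$

Under bounded noise the right side equals one as soon as $4k\beta\le\lambda_0$.

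### 2.3 An exponentially weighted law and its independent approximation

Fix the dataset. We regard every law on subsets as a joint law of the subset and the randomness of its evaluation. Define $\nu_\beta$ and its inclusion probabilities by
$$
\frac{d\nu_\beta}{d\,\mathrm{BS}_0}\propto e^{-\beta W(B)},\qquad p_i(\beta)=\nu_\beta(i\in B).
$$
The score $p_i(\beta)$ is determined by cross-validation errors alone.

If $W(B)$ were the number of noisy labels in $B$, then $\nu_\beta$ would be the product law $\mu_\beta=\mathrm{BS}_\beta(D_2)$. Its inclusion probabilities are $r_i=q$ for clean observations and $r_i=q_\beta$ for noisy ones. We measure the distance between the two laws by
$$
V_\beta=\log\mathbb E_{\mu_\beta}\Big(\frac{d\nu_\beta}{d\mu_\beta}\Big)^4\ge0,
$$
which is a function of $D$.

**Lemma 2.2.** Let $0<\beta\le1/(4k)$. For every $P$ and every $h$,
$$
\mathbb E V_\beta\le4m\beta\,\varepsilon(\beta)+16km\beta^2G(4k\beta). \tag{2.2}
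$$
Moreover, $q-q_\beta\ge q\beta/4$, and for every dataset
$$
\#\Big\{i:\ |p_i(\beta)-r_i|\ge\frac{q\beta}{16}\Big\}\le\frac{182\,V_\beta}{q\beta^2}. \tag{2.3}
$$

The scores thus gather around two known values, and the midpoint of these values is a cut point.

**Corollary 2.1.** For $0<\beta\le1/(4k)$, the set $\{i:p_i(\beta)<(q+q_\beta)/2\}$ has expected cleaning error at most
$$
C\Big(\frac{\varepsilon(\beta)}{\beta}+kG(4k\beta)\Big),
$$
where $C$ is an absolute constant.

Under Assumptions 2.1 and 2.2, a constant $\beta$ gives cleaning error $O(\varepsilon)$. This is the order that the held-out predictions themselves would guarantee. The next section determines the cost of approximating the scores.

## 3 Separation of clean and noisy observations using weighted cross-validation errors

### 3.1 The stepwise label noise cleaning algorithm

Subsets that are typical under $\nu_\beta$ are rare under $\mathrm{BS}_0$. We therefore begin with a small $\beta$ and double it at each step. The observations suspected at one step are sampled less often at the next, and the weights correct for this. No observation is discarded before the end, so early mistakes can be reversed.

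**Algorithm 1 (Stepwise cleaning with exponential weights).**

*Input:* rate $q$, final weight $\beta$, number of steps $T$, number of subsets per step $M$.

1. Set $A_0=\emptyset$.
2. For $t=1,\dots,T$, with $\beta_t=2^{t-T}\beta$:
   - Draw $B_1,\dots,B_M$ independently from $\mathrm{BS}_{\beta_t}(A_{t-1})$ and evaluate them.
   - Compute the weights $w_j=\exp\{-\beta_t(W(B_j)-|B_j\cap A_{t-1}|)\}$.
   - Compute $\hat p_i=\sum_jw_j\mathbb I\{i\in B_j\}\big/\sum_jw_j$ for each $i$.
   - Set $A_t=\{i:\hat p_i<(q+q_{\beta_t})/2\}$.
3. Return $\hat D_2=A_T$.

Besides its $TM$ evaluations, the algorithm takes $O(TMN)$ arithmetic operations.

### 3.2 A sufficient number of subsets

**Theorem 3.1.** Let $P$ and $h$ be arbitrary. Let $\alpha,\delta\in(0,1)$, $0<\beta\le1/(4k)$ and $T=\lceil\log_4(1/\delta)\rceil$. Suppose that $\varepsilon(\beta_t)\le\varepsilon$ for $t=1,\dots,T$, and that
$$
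\frac{\varepsilon}{\beta}+kG(4k\beta)\le2^{-14}\alpha\delta,
\qquad
M\ge\frac{2^{12}\,T}{\alpha q^2\beta^2\delta}\,e^{13m\beta^2\delta}. \tag{3.1}
$$
Then Algorithm 1 has cleaning error at most $\delta$ with probability at least $1-\alpha$.

The factor $\delta$ in the exponent comes from the stepwise structure. Each step multiplies $\beta_t^2$ by four and divides the bound on the cleaning error by four, so all steps have the same cost.

**Corollary 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. Let $\alpha,\delta\in(0,1)$ and
$$
\beta=\max\Big\{\frac{2^{14}\varepsilon}{\alpha\delta},\ \frac1{\sqrt{m\delta}}\Big\}.
$$
If $4k\beta\le\min(1,\lambda_0)$, then Algorithm 1 attains cleaning error at most $\delta$, with probability at least $1-\alpha$, using at most
$$
\frac{CN}{\alpha q}\,\log^2\Big(\frac e\delta\Big)\exp\Big(\frac{Cm\varepsilon^2}{\alpha^2\delta}\Big)
$$
evaluations, where $C$ is an absolute constant.

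The condition on $\beta$ holds whenever $\delta\ge C'(\varepsilon+1/m)$, with $C'$ depending only on $\alpha$, $k$ and $\lambda_0$. Without bounded noise, and without any rate for the classifier, we still obtain consistency.

**Corollary 3.2.** Fix $q$ and $k$. Suppose that the most likely label is unique for almost every $x$. Suppose also that the expected excess risk of $h$ tends to zero under each $P^\beta$, as it does for every universally consistent classifier. Then the parameters of Algorithm 1 can be chosen, depending on $P$ and $h$, so that it uses $e^{o(N)}$ evaluations and its cleaning error tends to zero in probability.

### 3.3 A necessary number of subsets

**Definition 3.1 (Error-based procedure).** An *error-based procedure with budget $M$* sees the dataset, requests at most $M$ evaluations, and returns $\hat D_2$. It may be randomized, and may choose subsets of any size adaptively. Its only access to the classifier is through the values $W(B)$.

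Algorithm 1 is such a procedure. So are the stepwise method of Liu, Jin and Han (2026) and all Monte Carlo estimates of Shapley or Banzhaf values, when they are applied to $e_{\rm cv}$.

**Theorem 3.2.** There are constants $c,C>0$, depending only on $k$, with the following property. Let $0<\pi_2\le1/5$ and $0<\varepsilon\le\delta\le\pi_2/2$. For every error-based procedure with budget $M$, there are a two-class distribution $P$ with noise level $\pi_2$ and a classifier satisfying Assumption 2.1 such that
$$
\mathbb P(\text{cleaning error}\le\delta)\le C(M+1)\exp\Big(-\frac{c\,m\varepsilon^2}{\delta}\Big).
$$
The noise in $P$ is class-conditional: labels of one class are flipped with probability $2\pi_2$, and labels of the other class are never flipped.

The exponents in Corollary 3.1 and Theorem 3.2 agree up to constants. Let $M^*(\varepsilon,\delta)$ be the least budget with which some error-based procedure has cleaning error at most $\delta$, with probability at least $0.9$, for every pair $(P,h)$ satisfying Assumptions 2.1 and 2.2.

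**Corollary 3.3.** Fix $k$ and $\lambda_0$.

(i) There are $c,C>0$ such that, for $C(\varepsilon+1/m)\le\delta\le c$,
$$
c\,\frac{m\varepsilon^2}{\delta}-C\le\log\{M^*(\varepsilon,\delta)+1\}\le C\,\frac{m\varepsilon^2}{\delta}+C\log N .
$$

(ii) Fix also $q$, and let $\varepsilon=\varepsilon_N$. There is an error-based procedure with polynomial budget whose cleaning error tends to zero in probability, uniformly over the pairs satisfying the two assumptions, if and only if
$$
\varepsilon_N=o\big(\sqrt{\log N/N}\big).
$$
In that case $N^{1+o(1)}$ evaluations suffice.

## 4 Comparison with the averaged cross-validation error

### 4.1 The limit of the averaged score

In this section $q$ and $k$ are fixed and $B\sim\mathrm{BS}_0$. With infinitely many subsets, the averaged score is
$$
\tilde e_i=\mathbb E[e_{\rm cv}(B)\mid D,\ i\in B].
$$
Lemma 4.1 shows that it recovers the linear part of the cross-validation error, whatever that part is.

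**Lemma 4.1.** Suppose that
$$
e_{\rm cv}(B)=c_N+\frac1{|B|}\sum_{i\in B}g(z_i)+R,\qquad \mathbb ER^2=o(1/N),
$$
for constants $c_N$ and a bounded function $g$. Then there are $b_N>0$ and a number $c_D$ depending on the data such that
$$
\mathbb E\,\frac1N\sum_{i=1}^N\Big(\frac{\tilde e_i-c_D}{b_N}-g(z_i)\Big)^2\longrightarrow0 .
$$

If the root mean square of $\Delta(B)/|B|$ is $o(N^{-1/2})$, the lemma applies with $g(z_i)=\sigma_i$, and the averaged score separates the two groups. For slower classifiers this can fail.

### 4.2 A consistent histogram classifier for which averaging fails

Let $X$ have mean zero and a density $\varphi$ on $[-1/2,1/2]$. Assume that $\varphi$ is bounded, bounded away from zero, and continuous at $1/4$. Let $f(x)=\mathbb I\{x\ge1/4\}$, and flip each label independently with probability $\eta\in(0,1/2)$.

The classifier subtracts the training mean from the feature and takes a majority vote in each bin $[lw,(l+1)w)$, $l\in\mathbb Z$. The bin width is $w=1/(4j_N+1)$ for integers $j_N\to\infty$.

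**Proposition 4.1.** Suppose that $w\ge A\sqrt{\log N/N}$, where $A$ is sufficiently large in terms of $\varphi,\eta,q,k$. Then Assumption 2.1 holds with $\varepsilon=O(w)$, and Lemma 4.1 applies with
$$
g(z_i)=\sigma_i-\kappa x_i,\qquad \kappa=(1-2\eta)\varphi(1/4).
$$
The smallest cleaning error among the sets $\{i:\tilde e_i\ge e^*\}$, $e^*\in\mathbb R$, converges in probability to a limit that is at least
$$
\eta\Big(1-\sup_{I}\mathbb P(X\in I)\Big),
$$
where $I$ ranges over intervals of length $1/\kappa$.

This bound is positive when $\kappa>1$. It comes arbitrarily close to $\eta$ if $\varphi$ is nearly uniform, with tall spikes of small mass at $\pm1/4$. Keeping every observation also has cleaning error about $\eta$.

The error of this classifier converges to the noise level of the test data. Convergence of this kind is therefore not enough for the linear relation in Lemma 3.1 of Liu, Jin and Han (2026). Corollary 3.1 does apply. For $w$ of order $\sqrt{\log N/N}$, it gives any fixed cleaning error from polynomially many subsets.

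## 5 Conclusions

Cross-validation errors on Bernoulli random subsets identify the noisy observations for every classifier that is consistent at the given and at lower noise levels, provided the most likely label is unique. Plain averaging does not always extract this information, whereas exponential weighting does. Under bounded noise, the stepwise algorithm attains the exponent $m\varepsilon^2/\delta$, and no error-based procedure improves its order in the worst case.

Three limitations remain. The guarantee is informative only when the excess error is small, so it does not explain results obtained with classifiers such as 1-NN, which are inconsistent under label noise. The lower bound uses class-conditional noise, and we have not proved it for symmetric noise. Finally, the numerical constants are conservative, and we report no experiments.

## Supplementary Material

### S1 Proof of Lemma 2.1

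Put $\lambda=4k\beta\le1$. For a fixed prediction rule $g$, let
$$
d_g(x,y)=\mathbb I\{g(x)\ne y\}-\mathbb I\{f(x)\ne y\}.
$$
Where $g(x)\ne f(x)$, write $a=P(f(x)\mid x)$ and $b=P(g(x)\mid x)$, so that $b\le\min(a,1/2)$. By (2.1) and $q_\beta\le q$,
$$
\begin{aligned}
\mathbb E_{P^\beta}e^{-\lambda d_g}-1
&=\frac1{\bar q}\int_{g\ne f}\big[qa(e^{-\lambda}-1)+q_\beta b(e^\lambda-1)\big]\,dP_X\\
&\le\frac q{\bar q}(e^\lambda-1)\int_{g\ne f}(b-e^{-\lambda}a)\,dP_X .
\end{aligned}
$$
The last integrand is positive only on a set of probability at most $G(\lambda)$, and it never exceeds $(1-e^{-\lambda})/2$. Since $(e^\lambda-1)(1-e^{-\lambda})/2=\cosh\lambda-1\le\lambda^2$,
$$
\mathbb E_{P^\beta}e^{-\lambda d_g}\le1+u,\qquad u=\frac q{\bar q}\lambda^2G(\lambda).
$$

Condition on the index set $B$ and its folds, of sizes $n_1,\dots,n_k$. Let $\Delta_j$ be the contribution of fold $j$ to $\Delta(B)$. Given also the other folds' observations and the randomness of the classifier, the observations of fold $j$ are independent with law $P^\beta$. Hence $e^{-\lambda\Delta_j}$ has conditional expectation at most $(1+u)^{n_j}$. By Hölder's inequality over the folds,
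$$
\mathbb E[e^{-4\beta\Delta(B)}\mid B]\le(1+u)^{|B|/k}\le(1+u/k)^{|B|}.
$$
Since $|B|\sim\mathrm{Bin}(N,\bar q)$, the expectation of the right side is
$$
(1+\bar qu/k)^N\le\exp\{m\lambda^2G(\lambda)/k\}.
$$
This is the stated bound. ∎

### S2 Proofs of Lemma 2.2 and Corollary 2.1

We omit the subscript $\beta$ on $\mu$, $\nu$ and $V$. The densities of $\nu$ and $\mu$ with respect to $\mathrm{BS}_0$ are proportional to $e^{-\beta W}$ and $e^{-\beta|B\cap D_2|}$. Therefore
$$
\frac{d\nu}{d\mu}=\frac{e^{-\beta\Delta}}{\mathbb E_\mu e^{-\beta\Delta}} .
$$
By Jensen's inequality,
$$
V=\log\mathbb E_\mu e^{-4\beta\Delta}-4\log\mathbb E_\mu e^{-\beta\Delta}
\le\log\mathbb E_\mu e^{-4\beta\Delta}+4\beta\,\mathbb E_\mu\Delta .
$$
Take expectations over $D$, move the expectation inside the logarithm by Jensen's inequality, and apply Lemma 2.1. This gives (2.2).

Next, since $q\le1/2$ and $\beta\le1$,
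$$
q-q_\beta=\frac{q(1-q)(1-e^{-\beta})}{1-q+qe^{-\beta}}\ge\frac{q\beta}4 .
$$

For (2.3), Jensen's inequality gives $V=\log\mathbb E_\nu(d\nu/d\mu)^3\ge3\,\mathrm{KL}(\nu\|\mu)$. Discarding the randomness of the evaluation cannot increase the divergence, and the inclusion indicators are independent under $\mu$. Hence
$$
\sum_{i=1}^N\mathrm{kl}(p_i\|r_i)\le\mathrm{KL}(\nu\|\mu)\le V/3,
$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws. Now
$$
\mathrm{kl}(p\|r)=\int_p^r\frac{s-p}{s(1-s)}\,ds\ge\frac{(p-r)^2}{2\max(p,r)},
$$
and $\mathrm{kl}(p\|r)$ increases as $p$ moves away from $r$. Since $r_i\le q$, each index with $|p_i-r_i|\ge q\beta/16$ contributes at least
$$
\frac{(q\beta/16)^2}{2(q+q/16)}=\frac{q\beta^2}{544}
$$
to the sum. This proves (2.3).

An index on the wrong side of the midpoint has $|p_i-r_i|\ge q\beta/8$. Corollary 2.1 now follows from (2.2), (2.3) and $m=qN$. ∎

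### S3 Proof of Theorem 3.1

Put $\Lambda=m\beta^2\delta$ and $\delta_t=4^{T-t}\delta$. Then $\delta_0\ge1$, $\delta_T=\delta$, and $m\beta_t^2\delta_t=\Lambda$ for every $t\ge1$.

*Step 1: a good event for the data.* We have $\sum_t\beta_t\le2\beta$ and $\sum_t\beta_t^2\le4\beta^2/3$. By (2.2), the monotonicity of $G$, and (3.1),
$$
\mathbb E\sum_{t=1}^TV_{\beta_t}\le22\,m\beta^2\Big(\frac\varepsilon\beta+kG(4k\beta)\Big)\le22\cdot2^{-14}\alpha\Lambda .
$$
By Markov's inequality, $\sum_tV_{\beta_t}\le\Lambda/364$ with probability at least $1-\alpha/2$. Fix a dataset with this property. The laws $\mu_{\beta_t}$ and $\nu_{\beta_t}$ are then fixed, and do not depend on the history of the algorithm.

We prove inductively that $|A_t\triangle D_2|\le\delta_tN$, with failure probability at most $\alpha/(2T)$ at each step. The claim is trivial for $t=0$. Condition on a history for which it holds at $t-1$. Write $\mu=\mu_{\beta_t}$, $\nu=\nu_{\beta_t}$ and $\hat\mu=\mathrm{BS}_{\beta_t}(A_{t-1})$.

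*Step 2: the sampling law is close to the target.* The product laws $\mu$ and $\hat\mu$ differ only at indices in $A_{t-1}\triangle D_2$. At such an index $i$, with inclusion indicator $\xi$, their likelihood ratio is $e^{-s\xi}\,\mathbb E_\mu e^{s\xi}$ for $s=\beta_t$ or $s=-\beta_t$. Its second moment under $\mu$ is
$$
\mathbb E_\mu e^{-2s\xi}\,(\mathbb E_\mu e^{s\xi})^2
\le\exp\{r_i(e^{-2s}+2e^s-3)\}\le e^{6q\beta_t^2},
$$
because $e^x\le1+x+x^2$ for $|x|\le1$. Multiplying over these indices gives
$$
\mathbb E_\mu\Big(\frac{d\mu}{d\hat\mu}\Big)^2\le\exp(6q\beta_t^2\delta_{t-1}N)=e^{24\Lambda}.
$$
Let $U=d\nu/d\hat\mu$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_{\hat\mu}U^2
=\mathbb E_\mu\Big[\Big(\frac{d\nu}{d\mu}\Big)^2\frac{d\mu}{d\hat\mu}\Big]
\le e^{V_{\beta_t}/2}\,e^{12\Lambda}\le e^{13\Lambda}.
$$

*Step 3: the sampling error.* We use a standard bound for self-normalized importance sampling (Agapiou et al., 2017), and include its proof. The weights $w_j$ are proportional to the values $U_j$ of $U$ at the sampled evaluations. With $\bar U=M^{-1}\sum_jU_j$ and $p_i=p_i(\beta_t)$,
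$$
\hat p_i-p_i=(1-\bar U)(\hat p_i-p_i)+\frac1M\sum_{j=1}^MU_j(\mathbb I\{i\in B_j\}-p_i).
$$
Here $|\hat p_i-p_i|\le1$, $\mathbb EU_j=1$, and the summands in the last sum are independent with mean zero. Each of the two terms thus has second moment at most $e^{13\Lambda}/M$. Hence
$$
\mathbb E(\hat p_i-p_i)^2\le4e^{13\Lambda}/M .
$$
The expected number of indices with $|\hat p_i-p_i|\ge q\beta_t/16$ is therefore at most $2^{10}Ne^{13\Lambda}/(Mq^2\beta_t^2)$. Their number exceeds $\delta_tN/2$ with probability at most
$$
\frac{2^{11}e^{13\Lambda}}{Mq^2\beta_t^2\delta_t}
=\frac{2^{11}e^{13\Lambda}}{Mq^2\beta^2\delta}\le\frac\alpha{2T}.
$$

*Step 4: the cut point.* By (2.3), the number of indices with $|p_i-r_i|\ge q\beta_t/16$ is at most $\Lambda/(2q\beta_t^2)=\delta_tN/2$. An index in neither exceptional set satisfies
$$
|\hat p_i-r_i|<q\beta_t/8\le(q-q_{\beta_t})/2,
$$
so it is judged correctly. This completes the induction. The total failure probability is at most $\alpha/2+T\cdot\alpha/(2T)=\alpha$. ∎

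### S4 Proofs of Corollaries 3.1 and 3.2

In Corollary 3.1 we have $G(4k\beta)=0$ and $\varepsilon/\beta\le2^{-14}\alpha\delta$, so the first condition in (3.1) holds. Also
$$
\frac1{q^2\beta^2\delta}\le\frac Nq,\qquad
m\beta^2\delta\le1+\frac{2^{28}m\varepsilon^2}{\alpha^2\delta}.
$$
Taking the least admissible $M$ gives the stated bound on $TM$.

For Corollary 3.2, uniqueness of the most likely label implies $G(\lambda)\to0$ as $\lambda\downarrow0$. Fix $\delta\in(0,1)$ and set $\alpha=\delta$. Choose a fixed $\beta\in(0,1/(4k)]$ with $kG(4k\beta)\le2^{-15}\delta^2$.

Let $\mathcal E_t(n)\in[0,1]$ be the expected excess risk under $P^{\beta_t}$ at training size $n$. Then
$$
\varepsilon(\beta_t)=\frac1m\,\mathbb E\sum_{j=1}^kn_j\,\mathcal E_t(|B|-n_j)\longrightarrow0,
$$
because the training sizes tend to infinity in probability and $|B|/m$ is bounded in $L^2$. There are finitely many values of $t$. So Theorem 3.1 applies for all large $N$, with $\log(TM)\le13\delta m+O(1)$. Letting $\delta$ tend to zero sufficiently slowly proves the corollary. ∎

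### S5 Proof of Theorem 3.2

We may assume that $m\varepsilon$ exceeds a large constant depending on $k$. Otherwise $m\varepsilon^2/\delta\le m\varepsilon$ is bounded, and the claim holds trivially for large $C$, with the classifier that always returns $f$. We write the two labels as $0$ and $1$.

*Step 1: a family of distributions.* Choose an integer $J$ with $N^2/J\le e^{-m\varepsilon^2/\delta}$. Let $x=(l,u)$ be uniform on $[J]\times[0,1)$. For $\theta\in[0,1)^J$, put
$$
v(x)=u+\theta_l\pmod 1,\qquad f(x)=\mathbb I\{v(x)\ge1/2\}.
$$
Labels of class $1$ are flipped with probability $2\pi_2\le2/5$, and labels of class $0$ are kept. Thus $f$ is the Bayes classifier and the noise level is $\pi_2$.

Call an observation *concealed* if $v<1/2$, or if it is noisy and $v\ge1-\delta/\pi_2$. These two events have probabilities $1/2$ and $2\delta$. A concealed observation has label $0$, and is noisy with probability
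$$
a=\frac{2\delta}{2\delta+1/2},\qquad 2\delta\le a\le\min(4\delta,2/7).
$$
An observation that is not concealed is noisy exactly when its label is $0$.

*Step 2: the classifier.* The classifier depends on $\theta$. Put $s=\varepsilon/4\le a$. Suppose that the training set contains $r$ concealed observations, of which $H$ are noisy. There are three cases.

- (a) If $r<m/8$, predict by an independent fair coin at each test point.
- (b) If $r\ge m/8$ and $|H-ar|\ge sr$, predict $f$.
- (c) Otherwise, predict $1$ at every $x$ with $v(x)<1/2$ and
$$
H+\#\{\text{training points with }v<v(x)\}<(a+s)r,
$$
and predict $f$ elsewhere.

We verify Assumption 2.1. Consider $n$ training points and a test point, drawn independently from $P^\beta$. In case (c), the prediction differs from $f$ only if fewer than $2sr\le2sn$ training points have a smaller value of $v$. The rank of the test point is uniform, and case (c) requires $n\ge m/8$. So this has probability at most
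$$
\frac{2sn+1}{n+1}\le2s+\frac8m .
$$

Under $\mathrm{BS}_\beta(D_2)$, the size $|B|$ is binomial with mean between $0.8m$ and $m$. Each training set has at least $\lfloor|B|/2\rfloor$ observations, and each is concealed with probability at least $1/2$. By Chernoff's bound, case (a) occurs in some fold with probability at most $Ce^{-cm}$. By the Cauchy–Schwarz inequality, it contributes at most a constant to $\mathbb E\Delta(B)$. Consequently
$$
\varepsilon(\beta)\le2s+C/m\le\varepsilon\qquad\text{for every }\beta\ge0 .
$$

*Step 3: the answers carry no information outside case (b).* Fix the data and a subset $B$. List the concealed observations of $B$ with the noisy ones first, in index order, followed by the clean ones in increasing order of $v$.

Consider a fold in case (c). A concealed test observation is misclassified if and only if fewer than $(a+s)r$ training observations precede it in the list. For a clean observation, this is the definition of the classifier. A noisy observation is always misclassified, and at most $H<(a+s)r$ training observations precede it. A test observation that is not concealed is misclassified exactly when its label is $0$.

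Define $W^\circ(B)$ by applying this counting rule to every fold with $r\ge m/8$, and counting the wrong coin guesses in the other folds. Then $W^\circ(B)=W(B)$ unless some fold is in case (b).

Now arrange $B$ as the list above, followed by its remaining observations with label $0$, and then those with label $1$. The value $W^\circ(B)$ is a function of the sizes of these three groups, the sequence of fold numbers along the arrangement, and the indicators of wrong guesses. The law of the fold sequence does not depend on the arrangement, and the indicators are independent fair bits. Hence, given the data, the law of $W^\circ(B)$ depends only on the three group sizes.

*Step 4: comparison with an ideal run.* Draw $\theta$ uniformly from $[0,1)^J$. The first coordinates $l_i$ of the features are distinct except with probability $N^2/J$, and we condition on this event. The pairs $(v(x_i),y_i)$ are then independent and identically distributed, and independent of the features.

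Let $\mathcal I$ consist of the features, the labels and the set of concealed indices. Given $\mathcal I$, the concealed observations are noisy independently with probability $a$.

In the *ideal run*, the procedure receives $W^\circ$ in place of $W$. By Step 3, its queries and its output are conditionally independent of the concealed noise indicators, given $\mathcal I$. The folds of each new query are drawn afresh. So, for each query of the ideal run and each of its folds, $H$ has law $\mathrm{Bin}(r,a)$ given $r$. By Chernoff's bound, a fold with $r\ge m/8$ is in case (b) with probability at most
$$
2\exp\Big(-\frac{s^2r}{3a}\Big)\le2\exp\Big(-\frac{m\varepsilon^2}{1536\,\delta}\Big).
$$
Run the real and ideal procedures with the same random numbers. They agree until case (b) first occurs, so their outputs differ with probability at most $2kM\exp\{-m\varepsilon^2/(1536\delta)\}$.

Given $\mathcal I$ and the ideal output, each concealed observation is misjudged independently with probability at least $\min(a,1-a)=a$. The number of concealed observations is $\mathrm{Bin}(N,2\delta+1/2)$. The number of misjudged observations therefore stochastically dominates $\mathrm{Bin}(N,2\delta)$. It is at most $\delta N$ with probability at most $e^{-\delta N/4}$.

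Averaged over $\theta$, the real procedure thus succeeds with probability at most
$$
\frac{N^2}J+2kM\exp\Big(-\frac{m\varepsilon^2}{1536\,\delta}\Big)+e^{-\delta N/4}.
$$
Some $\theta$ satisfies the same bound. Since $\delta N\ge m\varepsilon^2/\delta$, the theorem follows. ∎

### S6 Proof of Corollary 3.3

Fix $\pi_2\le1/5$ so small that $2\pi_2/(1-2\pi_2)\le e^{-\lambda_0}$. The distributions in Theorem 3.2 then satisfy Assumption 2.2. This gives the lower bound in (i). The upper bound is Corollary 3.1 with $\alpha=0.1$, since $1/q\le N$ and $1/\delta\le N$ in the stated range.

For (ii), let $\gamma_N=m\varepsilon_N^2/\log N$. If $\gamma_N\to0$, apply Corollary 3.1 with
$$
\alpha=\delta=\max(\gamma_N^{1/4},\,1/\log N).
$$
Then $\beta\to0$ and $m\varepsilon_N^2/(\alpha^2\delta)\le\gamma_N^{1/4}\log N$, so $N^{1+o(1)}$ evaluations suffice.

Otherwise $\gamma_N\ge\gamma>0$ along a subsequence. Given a budget $N^b$, apply Theorem 3.2 with $\varepsilon=\sqrt{\gamma\log N/m}\le\varepsilon_N$ and a fixed $\delta\le\pi_2/2$ such that $c\gamma/\delta>b+1$. The worst-case probability of cleaning error at most $\delta$ tends to zero along the subsequence. ∎

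### S7 Proof of Lemma 4.1

Let
$$
u=\mathbb E[\,|B|^{-1}\mid i\in B]=\frac{1-(1-q)^N}{m}.
$$
By symmetry,
$$
\mathbb E\Big[\frac1{|B|}\sum_{l\in B}g(z_l)\,\Big|\,D,\ i\in B\Big]
=u\,g(z_i)+\frac{1-u}{N-1}\sum_{l\ne i}g(z_l).
$$
This equals $b_Ng(z_i)$ plus a term that does not depend on $i$, where
$$
b_N=\frac{Nu-1}{N-1}\sim\frac{1-q}{qN}.
$$

Given $D$, the variables $(\mathbb I\{i\in B\}-q)/\sqrt{q(1-q)}$ are orthonormal. Bessel's inequality gives
$$
\sum_{i=1}^N\big(\mathbb E[R\mid D,\ i\in B]-\mathbb E[R\mid D]\big)^2\le\frac{1-q}q\,\mathbb E[R^2\mid D].
$$
Collect the terms that do not depend on $i$ into $c_D$. The quantity in the lemma is then at most
$$
\frac{(1-q)\,\mathbb ER^2}{qNb_N^2}=O(N\,\mathbb ER^2)=o(1). \qquad ∎
$$

### S8 Proof of Proposition 4.1

Let $\bar x_j$ be the training mean for fold $j$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold outside an event of probability $O(N^{-2})$:

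- $|B|\ge m/2$;
- $|\bar x_j|\le C\sqrt{\log N/N}\le w/16$ for all $j$;
- in each training set, the proportion of observations with a given label in any interval is within $C\sqrt{\log N/N}$ of its expectation.

Before centering, the points $\pm1/2$ are midpoints of bins, and $1/4$ lies a quarter of the way along its bin. After a shift of at most $w/16$, the probabilities of the two labels therefore differ by at least $cw$ in every bin that meets the support. For the bin containing $1/4$, this uses the continuity of $\varphi$, and the more likely label is $1$. For large $A$, every majority vote selects the more likely label. On the support, the fitted rule for fold $j$ is then
$$
\mathbb I\{x\ge1/4-w/4+\bar x_j\}.
$$
It differs from $f$ on a set of probability $O(w)$. The law $P^\beta$ has the same feature distribution and a smaller flip probability, and the subset size remains of order $m$. The same argument thus applies uniformly in $\beta$, which gives Assumption 2.1 with $\varepsilon=O(w)$.

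Return to $B\sim\mathrm{BS}_0$. Let $t_j$ be $\bar x_j$ truncated to $[-w/16,w/16]$. Let $\Delta_j^\circ$ be the excess number of mistakes on fold $j$ of the rule with threshold $1/4-w/4+t_j$. Given the folds and the training set, $\Delta_j^\circ$ has variance $O(wn_j)$ and mean
$$
n_j(1-2\eta)\int_{1/4-w/4+t_j}^{1/4}\varphi(x)\,dx=n_j\{c_N-\kappa t_j+o(1)\,t_j\}.
$$
Here $c_N$ is deterministic, and the $o(1)$ term is uniform by continuity of $\varphi$.

On $\{|B|\ge m/2\}$, the conditional second moment of $t_j$ is $O(1/N)$. Since the fold sizes differ by at most one, on the same event
$$
\sum_j\frac{n_j}{|B|}\,\bar x_j=\frac1{|B|}\sum_{i\in B}x_i+O(1/N).
$$
All terms are bounded on the exceptional event. It follows that
$$
e_{\rm cv}(B)=c_N+\frac1{|B|}\sum_{i\in B}(\sigma_i-\kappa x_i)+R,
\qquad \mathbb ER^2=O(w/N)+o(1/N)=o(1/N).
$$

By Lemma 4.1, the empirical law of the pairs $(\sigma_i,(\tilde e_i-c_D)/b_N)$ converges in probability to the law of $(\sigma,\sigma-\kappa X)$, where $\sigma\sim\mathrm{Be}(\eta)$ is independent of $X$. The limiting conditional distribution functions are continuous, so the convergence is uniform over cut points. At cut point $t$, the limiting cleaning error is
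$$
\eta\,\mathbb P(1-\kappa X<t)+(1-\eta)\,\mathbb P(-\kappa X\ge t)
\ge\eta\{1-\mathbb P(t-1\le-\kappa X<t)\}.
$$
The last event confines $X$ to an interval of length $1/\kappa$. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32, 405–431.

Bian, Y., Rong, Y., Xu, T., Wu, J., Krause, A. and Huang, J. (2022). Energy-based learning for cooperative games, with applications to valuation problems in machine learning. *ICLR*.

Brodley, C. E. and Friedl, M. A. (1999). Identifying mislabeled training data. *Journal of Artificial Intelligence Research* 11, 131–167.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Dwork, C., Smith, A., Steinke, T. and Ullman, J. (2017). Exposed! A survey of attacks on private data. *Annual Review of Statistics and Its Application* 4, 61–84.

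Frénay, B. and Verleysen, M. (2014). Classification in the presence of label noise: a survey. *IEEE Transactions on Neural Networks and Learning Systems* 25, 845–869.

Ghorbani, A. and Zou, J. (2019). Data Shapley: equitable valuation of data for machine learning. *ICML*.

Kwon, Y. and Zou, J. (2023). Data-OOB: out-of-bag estimate as a simple and efficient data value. *ICML*.

Liu, Y., Jin, X. and Han, Y. (2026). Label noise cleaning for supervised classification via Bernoulli random sampling. arXiv:2603.14387.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34, 2326–2366.

Rubinstein, R. (1999). The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability* 1, 127–190.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research* 16, 1793–1861.

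Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, J. T. and Jia, R. (2023). Data Banzhaf: a robust data valuation framework for machine learning. *AISTATS*.

Wang, J. T., Yang, T., Zou, J., Kwon, Y. and Jia, R. (2024). Rethinking Data Shapley for data selection tasks: misleads and merits. *ICML*.

Zhang, G., Oettershagen, L., Wang, L. and Gionis, A. (2026). Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033.
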